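# Minimax estimation of a doubly-periodic Poisson intensity function when the long-term cycle is irregular

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly-periodic Poisson model of Garrido and Lu, studied non-parametrically by Helmers, Mangku and Zitikis, multiplies a seasonal intensity by a long-term cycle that repeats exactly. The cycle that motivates the model, El Niño, does not. We let the long-term cycle run on an unobserved clock, equal to real time plus $\sigma$ times a Brownian motion, and ask how well its shape can be estimated, in $L^2$ and up to translation, from one realization on $[0,n]$. For fixed $\sigma>0$ and bounded shapes of Sobolev smoothness $\beta\ge1$, the minimax rate is exactly $(\log\log n/\log n)^\beta$. This rate is attained when the seasonal intensity is an unknown Lipschitz function, positive at a known date, and only bounds on $\sigma$ and the long period are given. It cannot be improved when all three are known. We also treat nearly regular cycles, assuming $1\le\beta\le2$, $\sigma\le1/\log n$, known nuisance parameters, and a seasonal intensity bounded away from zero. The rate is then $n^{-\beta/(2\beta+1)}+\sigma^{\beta/(\beta+1)}$, up to logarithmic factors in the second term.

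*Keywords and phrases:* doubly-periodic Poisson process, Cox process, phase diffusion, non-parametric estimation, minimax rate, hidden Markov model, scenery reconstruction.

## 1 Introduction and the model

Garrido and Lu (2004) and Lu and Garrido (2005) describe hurricane arrivals by a Poisson process with intensity $\lambda_S\lambda_L$. The factor $\lambda_S$ represents the season, and $\lambda_L$ represents the alternation of El Niño and La Niña. Helmers, Mangku and Zitikis (2007) estimate this intensity without a parametric model for the season. With known periods, a step-wise $\lambda_L$ and a twice differentiable $\lambda_S$, they obtain the rate $n^{-2/5}$ on a window of length $n$.

Their estimator superimposes successive cycles, as do the estimators of Helmers, Mangku and Zitikis (2003, 2005), which allow an unknown period. This requires the cycle to keep perfect time throughout the window. El Niño, however, returns at irregular intervals of roughly two to seven years, and Lu and Garrido (2006) have already considered a random, regime-switching environment in a parametric setting. Two questions arise. How well can the shape of an irregular cycle be estimated non-parametrically? How much irregularity can be tolerated before the classical rate is lost?

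We study these questions for the phase-diffusion model of an irregular cycle. Take the known short period as the unit of time. Let $\lambda_S$ have period $1$, and let $\lambda_L$ have period $T$. Given the clock $U$, the process $X$ is Poisson with intensity

$$
\lambda(t)=\lambda_S(t)\,\lambda_L(U(t)),\qquad U(t)=U_0+t+\sigma B(t). \tag{1.1}
$$

Here $B$ is a standard Brownian motion and $U_0$ is independent of $B$ and uniform on $[0,T)$. We observe $X$ on $[0,n]$, with $n$ an integer, and we do not observe $U$. The time that the clock needs to advance by one cycle has mean $T$ and variance $\sigma^2T$. When $\sigma=0$, the intensity is doubly periodic in the usual sense.

The closest earlier results concern identifiability. Dahlhaus, Dumont, Le Corff and Neddermeyer (2017) prove it for a discrete-time Gaussian counterpart of (1.1) without a seasonal factor, and propose a non-parametric EM algorithm. Gross (2020), extending Matzinger and Lember (2006), reconstructs a scenery on a torus from its values along a Brownian motion with a suitable drift.

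Rates are available for the different problem in which one observes independent copies of a randomly shifted curve. Bigot, Gadat, Klein and Marteau (2013) treat Poisson processes with a known shift density. Bontemps and Gadat (2014) give logarithmic bounds in white noise when the shift law is unknown. Bandeira, Niles-Weed and Rigollet (2020) treat uniform shifts of signals of fixed dimension whose non-zero Fourier coefficients are bounded away from zero. To our knowledge, no non-parametric minimax rate has been established for a shape observed along a diffusing phase.

Our main result is that, for fixed $\sigma>0$ and smoothness $\beta\ge1$, this rate is $(\log\log n/\log n)^\beta$ over the classes defined below. The upper bound rests on a stability inequality: product moments of order $O(K)$, known to precision $K^{-O(K)}$, determine the shape to precision $K^{-\beta}$. No Fourier coefficient is required to be non-zero. The lower bound shows that a precision of this order is really needed.

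We now specify the classes. Fix $\beta>0$, $M\ge2$, $0<T_-\le T_+$ and $0<\sigma_-\le\sigma_+$. Write $g=\lambda_L$ and

$$
g(x)=\sum_{k\in\mathbf Z}g_ke^{i\xi_kx},\qquad \xi_k=2\pi k/T .
$$

Let $\mathcal G(T)$ consist of the $T$-periodic functions satisfying

$$
0\le g\le M,\qquad g_0=1,\qquad \sum_k|k|^{2\beta}|g_k|^2\le M^2 .
$$

The condition $g_0=1$ fixes the scale of the two factors. Let $\Theta$ be the set of triples $\theta=(g,T,\sigma)$ with $T\in[T_-,T_+]$, $\sigma\in[\sigma_-,\sigma_+]$ and $g\in\mathcal G(T)$.

Let $\mathcal S$ consist of the $1$-periodic, $M$-Lipschitz functions with $0\le\lambda_S\le M$ and $\lambda_S(0)\ge1/M$. Thus the origin lies inside the season, and $\lambda_S$ may vanish outside it.

Translating $g$ does not change the law of $X$. We therefore measure the error of an estimate $f$ by

$$
\rho(f,g)=\inf_{y\in\mathbf R}\Big(\int_0^{T_+}|f(x)-g(x+y)|^2dx\Big)^{1/2}. \tag{1.2}
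$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\beta,M,T_\pm,\sigma_\pm$, and $n$ is sufficiently large in terms of these quantities. We put $\kappa_n=\log n/\log\log n$.

Section 2 introduces the estimators, and Section 3 states the results. Section 4 contains the stability inequality and the comparison of laws behind the lower bound. The theorems are deduced in Section 5.

## 2 Constructing an estimator

Since $U(t)$ is uniform modulo $T$, we have $\mathbf E[\lambda(t)]=\lambda_S(t)$. Superimposing years therefore still estimates the season. Divide $[0,1)$ into $\lceil n^{1/4}\rceil$ equal cells. For $t$ in a cell $I$, set

$$
\widehat\lambda_S(t)=\frac1{n|I|}\sum_{j=0}^{n-1}X(I+j),
$$

and extend this function periodically.

The same identity shows that first moments carry no information about $g$. We use products of counts in short adjacent bins instead. Let $p$ be the integer supplied by Lemma 4.3, which depends only on the constants defining $\Theta$. Put

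$$
K=\Big\lfloor\frac{\kappa_n}{20p^2}\Big\rfloor,\qquad m=pK,\qquad \Delta=\frac{\log K}{K^2}. \tag{2.3}
$$

For $J\subseteq\{1,\dots,m\}$, define

$$
\psi_J(\theta)=\mathbf E\Big[\prod_{i\in J}\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}g(U(t))\,dt\Big]. \tag{2.4}
$$

Because $m\Delta\to0$, all $m$ bins fit into a small part of one season. Each year thus provides one observation of the product in (2.4), which leads to

$$
\widehat\psi_J=\frac1n\sum_{j=0}^{n-1}\prod_{i\in J}\frac1\Delta\int_{j+(i-1)\Delta}^{j+i\Delta}\frac{X(dt)}{\max\{\widehat\lambda_S(t),1/(2M)\}}. \tag{2.5}
$$

Let $\widehat\theta_n\in\Theta$ minimize $\max_J|\widehat\psi_J-\psi_J(\theta)|$ to within $1/n$. Our estimator $\widehat g_n$ is its first component. For measurability, take the first such element in a countable subset of $\Theta$ whose moment vectors are dense among all moment vectors. We make no claim about the computational cost of this minimization.

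When $\sigma$ is small, cycles can be superimposed over blocks of moderate length, provided that each block has its own phase. For this second construction, suppose that $\lambda_S$, $T$ and $\sigma$ are known and that $\lambda_S\ge1/M$. Let $\ell$ be the largest multiple of $T$ not exceeding

$$
\min\{n,(\sigma^{-2\beta}\log n)^{1/(\beta+1)}\},
$$

and let $N=\lfloor n/\ell\rfloor$. Put $\delta_n=n^{-\beta/(2\beta+1)}$. By the entropy bound for Sobolev balls (Birman and Solomjak, 1967), $\mathcal G(T)$ contains a $\delta_n$-net $\mathcal N$ in $L^2$ with $\log|\mathcal N|\le C\delta_n^{-1/\beta}=Cn\delta_n^2$.

Let $\mathcal F$ be the family of functions

$$
F(t)=f(t+y_i),\qquad (i-1)\ell\le t<i\ell,\quad 1\le i\le N,
$$

where $f\in\mathcal N$ and $y_i\in\{0,T/n,\dots,(n-1)T/n\}$. Let $\widetilde F\in\mathcal F$ minimize

$$
\int_0^{N\ell}F(t)^2dt-2\int_0^{N\ell}\frac{F(t)}{\lambda_S(t)}X(dt), \tag{2.6}
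$$

and let $\widetilde g_n$ be a corresponding element of $\mathcal N$.

## 3 Statistical properties

**Theorem 3.1.** *For every $\beta>0$,*

$$
\sup_{\lambda_S\in\mathcal S}\ \sup_{\theta\in\Theta}\mathbf E[\rho(\widehat g_n,g)]\le C\Big(\frac{\log\log n}{\log n}\Big)^\beta .
$$

For the lower bound we let the statistician know everything except the shape. Define

$$
\mathcal R_n(\lambda_S,T,\sigma)=\inf_{\widehat f}\ \sup_{g\in\mathcal G(T)}\mathbf E[\rho(\widehat f,g)],
$$

where the estimator $\widehat f$ may depend on $\lambda_S$, $T$ and $\sigma$.

**Theorem 3.2.** *Let $\beta\ge1$. Uniformly in $\lambda_S\in\mathcal S$, $T\in[T_-,T_+]$ and $0\le\sigma\le\sigma_+$,*

$$
\mathcal R_n(\lambda_S,T,\sigma)\ge c\Big(n^{-\beta/(2\beta+1)}+\min\big\{\kappa_n^{-\beta},(\sigma/\kappa_n^2)^{\beta/(\beta+1)}\big\}\Big). \tag{3.7}
$$

Since $2\beta/(\beta+1)\le\beta$, the minimum in (3.7) is of order $\kappa_n^{-\beta}$ when $\sigma\ge\sigma_-$. The two theorems therefore match.

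**Corollary 3.1.** *For $\beta\ge1$, the minimax risk over $\mathcal S\times\Theta$ is of exact order $(\log\log n/\log n)^\beta$. The order is the same when $\lambda_S\in\mathcal S$, $T\in[T_-,T_+]$ and $\sigma\in[\sigma_-,\sigma_+]$ are known.*

Equivalently, the shortest window that guarantees an error $\varepsilon$ has $\log n\asymp\varepsilon^{-1/\beta}\log(1/\varepsilon)$. This holds for every fixed positive $\sigma$, however small. The difficulty concerns only the long-term factor. By (4.9) below, local averages for $\lambda_S$ keep their usual bias and their usual order of variance.

We next let the irregularity decrease with $n$.

**Theorem 3.3.** *Let $1\le\beta\le2$. Uniformly in $\lambda_S\in\mathcal S$ with $\lambda_S\ge1/M$, in $T\in[T_-,T_+]$ and in $0\le\sigma\le1/\log n$,*

$$
\sup_{g\in\mathcal G(T)}\mathbf E[\rho(\widetilde g_n,g)]\le C\Big(n^{-\beta/(2\beta+1)}+\big(\sigma\sqrt{\log n}\,\big)^{\beta/(\beta+1)}\Big).
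$$

In this range $\sigma\le\kappa_n^{1-\beta}$, so the minimum in (3.7) equals its second term.

**Corollary 3.2.** *Under the assumptions of Theorem 3.3,*

$$
c\Big(n^{-\frac\beta{2\beta+1}}+\Big(\frac{\sigma}{\log^2n}\Big)^{\frac\beta{\beta+1}}\Big)\le\mathcal R_n(\lambda_S,T,\sigma)\le C\Big(n^{-\frac\beta{2\beta+1}}+\big(\sigma\sqrt{\log n}\,\big)^{\frac\beta{\beta+1}}\Big).
$$

For $\beta=2$, the classical rate $n^{-2/5}$ thus survives when $\sigma=O(n^{-3/5}/\sqrt{\log n})$. No estimator attains it once $\sigma n^{3/5}/\log^2n\to\infty$. We have not determined the exact logarithmic factor at this transition.

## 4 Auxiliary results

Let $H$ be the complex $L^2$ space of the uniform probability on $\mathbf R/T\mathbf Z$, with orthonormal basis $e_k(x)=e^{i\xi_kx}$. The transition operators $P_uf(x)=\mathbf E[f(x+u+\sigma B(u))]$ are diagonal in this basis:

$$
P_ue_k=e^{-u\mu_k}e_k,\qquad \mu_k=\tfrac12\sigma^2\xi_k^2-i\xi_k .
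$$

We first control the empirical moments.

**Lemma 4.1.** *Uniformly over $\mathcal S\times\Theta$, with probability at least $1-Cn^{-1/4}$ we have $\max_J|\widehat\psi_J-\psi_J(\theta)|\le n^{-1/10}$.*

**Proof.** On functions of mean zero, $P_u$ has norm at most $e^{-cu}$. Suppose that $|F_j|\le b$ and that $F_j$ depends only on $U$ modulo $T$ over $[j,j+1]$. The Markov property gives $|\mathbf{Cov}(F_j,F_{j+r})|\le b^2e^{-c(r-1)}$ for $r\ge1$. Hence

$$
\mathbf{Var}\Big[\frac1n\sum_{j<n}F_j\Big]\le\frac{Cb^2}n. \tag{4.8}
$$

Conditioning on $U$ and using (4.8), we find for every interval $I\subseteq[0,1]$ that

$$
\mathbf E\Big[\frac{\sum_{j<n}X(I+j)}{n|I|}\Big]=\frac1{|I|}\int_I\lambda_S,\qquad
\mathbf{Var}\Big[\frac{\sum_{j<n}X(I+j)}{n|I|}\Big]\le\frac C{n|I|}. \tag{4.9}
$$

Summing the variances over the cells and adding the Lipschitz bias gives $\mathbf E\|\widehat\lambda_S-\lambda_S\|_\infty^2\le Cn^{-1/2}$. Thus $\|\widehat\lambda_S-\lambda_S\|_\infty\le n^{-1/8}$ outside an event of probability at most $Cn^{-1/4}$.

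On $[0,m\Delta]$ we have $\lambda_S\ge1/(2M)$. Let $\psi_J^*$ be (2.5) with the denominator replaced by $\lambda_S(t)$. Given $U$, the normalized integrals in this expression are independent. Their means are the bin averages of $g(U)$, and their second moments are at most $M^2+2M^2/\Delta\le3M^2K^2$.

It follows that $\mathbf E[\psi_J^*]=\psi_J(\theta)$. By (4.8) and the bound $K^{p^2K}\le n^{1/20}$,

$$
\sum_J\mathbf{Var}[\psi_J^*]\le\frac{C2^m(3M^2K^2)^m}{n}\le\frac{K^{3m}}n\le n^{-17/20}.
$$

Hence $\max_J|\psi_J^*-\psi_J(\theta)|\le n^{-1/8}$ outside an event of probability at most $n^{-3/5}$.

Outside the two exceptional events, $\psi_J^*\le M^m+1=n^{o(1)}$. Since all terms are non-negative, $\widehat\psi_J$ lies between $(1-Cn^{-1/8})^m\psi_J^*$ and $(1+Cn^{-1/8})^m\psi_J^*$. The total error is therefore at most $n^{-1/8+o(1)}$. $\square$

To pass from moments to shapes, we use a quantitative version of the subspace construction that decides whether two finite weighted automata are equivalent (Schützenberger, 1961; Tzeng, 1992). In that setting the construction stops because the dimension is finite. Here it stops because singular values decay. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

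**Lemma 4.2.** *Let $P,Q$ be compact operators of norm at most $M$ on a Hilbert space. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Gamma(x,y)=Px+Qy$. Suppose that $0<\eta\le1$ and $s_1\cdots s_m\le\eta^m$. For every unit vector $v$ there is an orthogonal projection $\Pi$ of rank at most $m$ such that $\Pi v=v$,*

$$
\|(I-\Pi)P\Pi\|_{\rm HS}\le\sqrt m\,\eta,\qquad \|(I-\Pi)Q\Pi\|_{\rm HS}\le\sqrt m\,\eta,
$$

*and, for every vector $w$,*

$$
\|\Pi w\|\le\sqrt m\,(2mM/\eta)^m\max_W|\langle Wv,w\rangle| .
$$

*Here $W$ ranges over products of at most $m$ factors from $\{P,Q\}$, including the empty product.*

**Proof.** Start with $v_1=v$. Given orthonormal vectors $v_1,\dots,v_d$, look for a vector $y_d$ of the form $(v_i,0)$ or $(0,v_i)$, $i\le d$, such that $\Gamma y_d$ has distance greater than $\eta$ from their span. If there is one, let $v_{d+1}$ be the normalized component of $\Gamma y_d$ orthogonal to that span. Otherwise stop.

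No vector is selected twice, so the $y_d$ are orthonormal. If $v_{m+1}$ were constructed, the matrix $(\langle\Gamma y_j,v_{i+1}\rangle)_{i,j\le m}$ would be triangular with all diagonal entries greater than $\eta$. This matrix is a compression of $\Gamma$, so its determinant has modulus at most $s_1\cdots s_m\le\eta^m$, a contradiction.

The construction therefore stops with $d\le m$. Let $\Pi$ project onto the resulting span. The stopping rule gives the two Hilbert–Schmidt bounds.

Finally, each $v_i$ is a linear combination of vectors $Wv$. One step of the construction multiplies the largest sum of absolute coefficients by at most $(1+mM)/\eta\le2mM/\eta$. This bounds each $|\langle v_i,w\rangle|$ and proves the last assertion. $\square$

The next lemma is the stability inequality.

**Lemma 4.3.** *There is an integer $p$, depending only on $\beta,M,T_\pm,\sigma_\pm$, with the following property. Let $K$ be a sufficiently large integer, $m=pK$ and $\Delta=K^{-2}\log K$. If $\theta=(g,T,\sigma)$ and $\theta'=(g',T',\sigma')$ belong to $\Theta$ and*

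$$
\max_{J\subseteq\{1,\dots,m\}}|\psi_J(\theta)-\psi_J(\theta')|\le K^{-p^2K},
$$

*then $\rho(g',g)\le CK^{-\beta}$.*

**Proof.** Put $\eta=K^{-A}$. We write $x\approx y$ when the modulus or norm of $x-y$ is at most $K^C\eta^{1/2}$, with an exponent $C$ that depends on neither $A$ nor $p$. Only finitely many such exponents occur. We fix $A$ so large that all these errors are at most $K^{-\beta-4}$. We then choose $p$ as in Step 1, and finally take $K$ large. In particular, $m\le K^2$.

*Step 1: an almost invariant subspace.* Let $G$ be multiplication by $g$, and set

$$
P=P_\Delta,\qquad Q=\frac1\Delta\int_0^\Delta P_uGP_{\Delta-u}\,du .
$$

By the Markov property, $\psi_J(\theta)=\langle W_Je_0,e_0\rangle$, where $W_J$ is the product of $m$ operators whose $i$th factor is $Q$ if $i\in J$ and $P$ otherwise. Shorter products are also covered, because $Pe_0=e_0$.

Define the primed objects in the same way for $\theta'$. From now on $P_u,P,G,Q$ denote the direct sums of the two versions, acting on $H\oplus H'$. Put

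$$
v=(e_0+e_0')/\sqrt2,\qquad w=(e_0-e_0')/\sqrt2 .
$$

Then $\langle W_Jv,w\rangle=\frac12(\psi_J(\theta)-\psi_J(\theta'))$.

Let $E_r$ project onto the span of $e_k,e_k'$ with $|k|\le r$. This projection commutes with $P_u$, and $\|P_u(I-E_r)\|\le e^{-cur^2}$. Hence

$$
\|(I-E_r)Q(I-E_r)\|\le Me^{-c\Delta r^2},
$$

and the same bound holds for $P$. Thus $\Gamma$ is within $2Me^{-c\Delta r^2}$ of an operator of rank at most $4(4r+2)$. It follows that $s_j\le Ce^{-c\Delta j^2}$ and

$$
s_1\cdots s_m\le\big(Ce^{-c\Delta m^2/3}\big)^m=\big(CK^{-cp^2/3}\big)^m .
$$

Choose $p\ge A+3$ with $cp^2/3\ge A+1$. Lemma 4.2 now applies. Since $(2mM/\eta)^m\le K^{(A+2)pK}$, it provides a projection with

$$
\Pi v=v,\qquad\|\Pi w\|\le\eta,\qquad\|(I-\Pi)P\Pi\|_{\rm HS},\ \|(I-\Pi)Q\Pi\|_{\rm HS}\le K\eta . \tag{4.10}
$$

*Step 2: the projection almost commutes with $P$ and $G$.* The operator $P$ is normal, so $\|P^*\Pi\|_{\rm HS}=\|P\Pi\|_{\rm HS}$. Therefore

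$$
\|\Pi P(I-\Pi)\|_{\rm HS}^2=\|P^*\Pi\|_{\rm HS}^2-\|\Pi P\Pi\|_{\rm HS}^2=\|(I-\Pi)P\Pi\|_{\rm HS}^2 ,
$$

and consequently $\|P\Pi-\Pi P\|\le2K\eta$.

Let $a,b$ index the combined basis of $H\oplus H'$. Call $b$ *low* if $|\xi_b|\le4\pi K/T_-+1$. For low $b$ and arbitrary $a$, we claim that

$$
|e^{-\Delta\mu_a}-e^{-\Delta\mu_b}|\ge K^{-C}\min\{1,\Delta|\mu_a-\mu_b|\}. \tag{4.11}
$$

Indeed, $|e^{-\Delta\mu_b}|\ge K^{-C}$. Put $z=\Delta(\mu_a-\mu_b)$. If $|\operatorname{Re}z|\ge1$, then $|e^{-z}-1|\ge1/2$. Otherwise $\sigma,\sigma'\ge\sigma_-$ forces $|\xi_a|\le CK$. Then $|\operatorname{Im}z|\le C\Delta K\le1$, and so $|e^{-z}-1|\ge c|z|$. This proves (4.11).

Let $b$ be low, and let $x$ be either $\Pi e_b$ or $(I-\Pi)e_b$. Then $(P-e^{-\Delta\mu_b})x=\pm(P\Pi-\Pi P)e_b$. By (4.11),

$$
\Big(\sum_a\min\{1,\Delta|\mu_a-\mu_b|\}^2\,|\langle x,e_a\rangle|^2\Big)^{1/2}\le K^C\eta . \tag{4.12}
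$$

For $0\le u\le\Delta$ we have $|e^{-u\mu_a}-e^{-u\mu_b}|\le\min\{2,\Delta|\mu_a-\mu_b|\}$. Hence (4.12) gives $P_ux\approx e^{-u\mu_b}x$ and $P_u^*x\approx e^{-u\bar\mu_b}x$. For low $a$ and $b$, it follows from (4.10) that

$$
0\approx\langle Q\Pi e_b,(I-\Pi)e_a\rangle\approx\Big(\frac1\Delta\int_0^\Delta e^{-u\mu_a-(\Delta-u)\mu_b}du\Big)\langle G\Pi e_b,(I-\Pi)e_a\rangle .
$$

The integrand has modulus at least $K^{-C}$ and argument $O(\Delta K)=o(1)$. We may therefore divide by its average, and obtain $\langle(I-\Pi)G\Pi e_b,e_a\rangle\approx0$.

Since $G$ is self-adjoint, $G\Pi-\Pi G$ is the difference between $(I-\Pi)G\Pi$ and its adjoint. Thus $\langle(G\Pi-\Pi G)e_b,e_a\rangle\approx0$ for all low $a,b$.

*Step 3: matching the frequencies.* For integers $k,l$, put

$$
D_{kl}=2\langle\Pi e_l',e_k\rangle=\langle(2\Pi-I)e_l',e_k\rangle .
$$

As $2\Pi-I$ is unitary, $|D_{kl}|\le1$. By (4.10), $D_{00}\approx1$. When $e_k$ and $e_l'$ are low, Step 2 gives

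$$
\sum_jg_{k-j}D_{jl}\approx\sum_jD_{kj}\,g'_{j-l}. \tag{4.13}
$$

Call $k$ and $l$ *partners* if $|\xi_k-\xi_l'|\le\eta^{1/2}$. Each index has at most one partner. If $k$ has one, denote it by $k'$ and put $d_k=D_{kk'}$. Note that $0'=0$ and $(-k)'=-k'$.

Because $|\mu_a-\mu_b|\ge|\xi_a-\xi_b|$, inequality (4.12) shows that, in any low row or column of $D$, the entries away from the partner have $\ell^2$ norm $\approx0$. By the Cauchy–Schwarz inequality, each side of (4.13) reduces to at most one term:

- The left side is $\approx g_{k-j}d_j$ if $l=j'$, and $\approx0$ if $l$ has no partner.
- The right side is $\approx d_k\,g'_{k'-l}$ if $k$ has a partner, and $\approx0$ otherwise.

Take first $l=0$ and then $k=0$. We find that a low coefficient of either function is $\approx0$ unless its index has a partner, and that for low partners

$$
g_k\approx d_k\,g'_{k'},\qquad g'_{k'}\approx d_{-k}\,g_k . \tag{4.14}
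$$

Let $\delta=K^{-\beta-1}$ and

$$
S=\{k:0<|k|\le K,\ |g_k|\ge\delta\}.
$$

This set is symmetric. Every $k\in S$ has a partner, and $|g'_{k'}|\ge\delta/2$. Moreover, (4.14) gives $d_kd_{-k}\approx1$, whence $|d_k|\approx1$.

Now let $k\in S$ and $|j|,|j+k|\le2K$. Suppose that $j$ has a partner and $|d_j|\ge1/2$. In (4.13) at the pair $(j+k,j')$, the left side is $\approx g_kd_j$, a number of modulus at least $\delta/2$. Hence $j+k$ has a partner. The primed frequency with index $(j+k)'-j'-k'$ has modulus at most $3\eta^{1/2}$, so this index is zero.

We obtain $g_kd_j\approx d_{j+k}\,g'_{k'}$. Substituting (4.14) and dividing by $g'_{k'}$ yields

$$
d_{j+k}\approx d_jd_k . \tag{4.15}
$$

*Step 4: finding the translation.* Consider a walk from $0$ to $j$ that stays in $[-2K,2K]$ and has steps $k_1,\dots,k_r\in S$, with $r\le2K^2$. Apply (4.15) successively along the walk. All the $d$'s have modulus at most one, so the errors add. Since also $|d_{k_i}|\approx1$, the modulus stays above $1/2$ at every stage, as (4.15) requires. Thus

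$$
d_j\approx d_{k_1}\cdots d_{k_r}. \tag{4.16}
$$

Suppose that $S$ is non-empty, and let $q$ be its greatest common divisor. Write $q$ as a sum of elements of $S$. While terms of both signs remain, take a negative term when the current sum is positive, and a positive term otherwise. The remaining terms move the sum monotonically to $q$. All partial sums then lie in $[-K,K]$, and deleting loops leaves a walk from $0$ to $q$ with at most $2K$ steps.

Let $\zeta$ be the product of the $d$'s over these steps, so that $|\zeta|\approx1$. For positive $k\in S$, repeat the walk $k/q$ times. The resulting walk satisfies the conditions for (4.16), so $d_k\approx\zeta^{k/q}$.

Choose $y$ with $e^{i\xi_qy}=\zeta/|\zeta|$. By (4.14), $g'_{k'}\approx e^{-i\xi_ky}g_k$ for positive $k\in S$, and by conjugation for all $k\in S$. Therefore, uniformly in $0\le x\le T_+$,

$$
\sum_{k\in S}g'_{k'}e^{i\xi'_{k'}x}\approx\sum_{k\in S}g_ke^{i\xi_k(x-y)}. \tag{4.17}
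$$

If $S$ is empty, this holds with $y=0$.

It remains to bound the omitted terms. Both constant terms equal $1$. The other coefficients of $g$ outside $S$ have sum of squares at most $2K\delta^2+M^2K^{-2\beta}$.

For $g'$, let $0<|l|\le KT_-/(2T_+)$. Such an index is low, and any partner $k$ satisfies $0<|k|\le K$. Unless that partner exists and belongs to $S$, Step 3 gives $|g_l'|\le2\delta$. The larger indices contribute at most $CK^{-2\beta}$ to the sum of squares.

Both remainders thus have norm at most $CK^{-\beta}$ in $L^2[0,T_+]$. Together with (4.17), this proves the lemma. $\square$

For the lower bound we use two harmonics whose relative phase is invisible to moments of low order. This device is familiar from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). Our observations are dependent, so we combine it with a splitting construction in the spirit of Nummelin (1978).

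**Lemma 4.4.** *Let $\varphi(t)=\varphi_0+\omega t+sB(t)$, where $s>0$, $\omega\in\mathbf R$, and $\varphi_0$ is uniform modulo $2\pi$ and independent of $B$. Let $k$ be a positive multiple of $4$, and put*

$$
h_\pm(x)=b\cos x\pm a\cos kx,\qquad 0<a\le b\le\min\Big\{\frac14,\frac{s}{300\sqrt M}\Big\}.
$$

*Suppose that $0\le\lambda_S\le M$. Let $\mathbf P_\pm$ be the law on $[0,n]$ of a process that, given $\varphi$, is Poisson with intensity $\lambda_S(t)(1+h_\pm(\varphi(t)))$. With $N=\lceil ns^2/8\rceil$, for every integer $L\ge1$,*

$$
\|\mathbf P_+-\mathbf P_-\|_1\le2N\big((3/4)^L+L\,3^Lk^{-k/2}\big).
$$

**Proof.** Enlarge the window to $N$ blocks of length $\ell=8/s^2$. We take densities with respect to the law $\nu$ of the Poisson process with intensity $\lambda_S$, under which the blocks are independent.

We use the chaos expansion of a Poisson likelihood ratio (see Last and Penrose, 2018). Given $\varphi$, the density on an interval is

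$$
\Lambda^\pm=\sum_{r\ge0}I_r\Big(\prod_{i=1}^rh_\pm(\varphi(t_i))\Big), \tag{4.18}
$$

where $I_r$ is the iterated integral over $t_1<\dots<t_r$ against $X(dt)-\lambda_S(t)dt$. Integrals of different orders are orthogonal in $L^2(\nu)$, and

$$
\int|I_r(f)|^2d\nu\le M^r\int_{t_1<\dots<t_r}|f|^2\,dt_1\cdots dt_r .
$$

The series converges in $L^2(\nu)$ uniformly in $\varphi$, so it can be averaged over $\varphi$ term by term.

*Step 1: short windows.* For a run $V$ of consecutive blocks, let $f_V^\pm$ be the unconditional density of the data in $V$. We claim that

$$
\|f_V^+-f_V^-\|_1\le\epsilon_L:=2k^{-k/2}e^{L/4}\qquad\text{if }|V|\le L. \tag{4.19}
$$

Expand the $r$th integrand in (4.18) over frequency sequences $n_1,\dots,n_r\in\{\pm1,\pm k\}$. The absolute values of the coefficients sum to at most $(2b)^r$. Put $S_i=n_1+\dots+n_i$. The expectation of $\exp(i\sum_j n_j\varphi(t_j))$ vanishes unless $S_r=0$, in which case its modulus is

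$$
\exp\Big(-\frac{s^2}2\sum_{i<r}S_i^2(t_{i+1}-t_i)\Big).
$$

A sequence contributes to the difference between the two densities only if it contains an odd number of entries $\pm k$. Its entries $\pm1$ must then sum to a non-zero multiple of $k$. Consequently the $S_i$ visit every residue modulo $k$, and $|S_i|\ge k/4$ for at least $k/2$ indices $i<r$.

Integrate the squared modulus over $k/2$ of the corresponding time gaps. Each gives a factor at most $16/(s^2k^2)$. The other $r-k/2$ variables range over a simplex of side $L\ell$. By Minkowski's inequality, the $r$th term of the difference has squared $L^2(\nu)$ norm at most

$$
4(4b^2M)^r\Big(\frac{16}{s^2k^2}\Big)^{k/2}\frac{(L\ell)^{r-k/2}}{(r-k/2)!}\le4k^{-k}\frac{(L/2)^{r-k/2}}{(r-k/2)!},
$$

where we used $4b^2M\le s^2/16$. Terms with $r<k/2$ vanish. Summing over $r$ proves (4.19).

*Step 2: a lower bound on one block.* For fixed data in block $i$, define the positivity-preserving operator

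$$
\Phi_i^\pm f(x)=\mathbf E\big[\Lambda_i^\pm f(\varphi(i\ell))\,\big|\,\varphi((i-1)\ell)=x\big].
$$

Here $\Lambda_i^\pm$ is (4.18) on that block, and the expectation is over the phase only. By the Markov property, $f_V^\pm=\langle\prod_{i\in V}\Phi_i^\pm1,1\rangle$, with the factors in time order.

The term $r=0$ of $\Phi_i^\pm$ is the transition operator of $\varphi$ over time $\ell$. Its kernel with respect to the uniform probability is at least $1-2\sum_{j\ge1}e^{-4j^2}>0.9$.

For $r\ge1$, apply the integrand of the $r$th term to $e^{ijx}$ and expand $h_\pm$ again. Each frequency sequence produces a single exponential. Apart from the coefficients of $h_\pm$, its multiplier has modulus at most $\exp(-4\min_{0\le u\le r}(j+S_u)^2)$, where $S_0=0,S_1,\dots,S_r$ are the partial sums in the order of application. The sum of this bound over $j\in\mathbf Z$ is at most $2(r+1)$.

Consider the sum of the absolute Fourier coefficients of the kernels of all terms with $r\ge1$. Its $\nu$-expectation is at most

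$$
\sum_{r\ge1}2(r+1)\big(2b\sqrt{M\ell}\,\big)^r\le\sum_{r\ge1}2(r+1)50^{-r}<0.1 .
$$

For each sign, that sum exceeds $0.4$ with probability at most $1/4$. Hence there is a set $\Omega_i$ of data in block $i$, with $\nu(\Omega_i)\ge1/2$, on which both operators $\Phi_i^\pm$ have kernels at least $1/2$ everywhere.

*Step 3: long windows.* Let $E$ be the projection onto constants, and put

$$
c_i=\frac{\mathbf 1_{\Omega_i}}{4\nu(\Omega_i)},\qquad \Psi_i^\pm=\Phi_i^\pm-c_iE .
$$

Since $c_i\le1/2$, the operators $\Psi_i^\pm$ preserve positivity. Also $\int\Psi_i^\pm1\,d\nu=3/4$. Therefore

$$
q_V^\pm=(4/3)^{|V|}\Big\langle\prod_{i\in V}\Psi_i^\pm1,1\Big\rangle
$$

is a probability density.

Substitute $\Psi_i^\pm=\Phi_i^\pm-c_iE$ in this formula and expand. Each occurrence of $E$ factorizes the inner product. Every term is thus a signed product of some $c_i$, each of integral $1/4$, and at most $|V|$ densities $f^\pm$ on disjoint runs of the other blocks. The $L^1$ distance between product densities is at most the sum of the distances between their factors. For $|V|\le L$, (4.19) gives

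$$
\|q_V^+-q_V^-\|_1\le(4/3)^L(5/4)^LL\epsilon_L\le2L\,3^Lk^{-k/2}. \tag{4.20}
$$

Now substitute $\Phi_i^\pm=\Psi_i^\pm+c_iE$ in the density on the whole window. This represents it as the following mixture. Each block is marked independently with probability $1/4$. Given the marks, the density is a product, with a factor $4c_i$ for each marked block and a factor $q_V^\pm$ for each maximal unmarked run $V$.

The law of the marks and the factors $4c_i$ are common to both signs. An unmarked run longer than $L$ occurs with probability at most $N(3/4)^L$. On the complementary event, (4.20) applies to each of at most $N$ runs. The lemma follows. $\square$

## 5 Proofs

**Proof of Theorem 3.1.** On the event of Lemma 4.1, the definition of $\widehat\theta_n$ gives

$$
\max_J|\psi_J(\widehat\theta_n)-\psi_J(\theta)|\le2n^{-1/10}+n^{-1}\le n^{-1/20}\le K^{-p^2K}.
$$

Lemma 4.3 then yields $\rho(\widehat g_n,g)\le CK^{-\beta}\le C\kappa_n^{-\beta}$. The loss never exceeds $M\sqrt{T_+}$, so the complementary event contributes at most $Cn^{-1/4}$. $\square$

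**Proof of Theorem 3.2.** The constants in this proof do not depend on $\sigma_-$. For $g,\bar g\in\mathcal G(T)$ and any $f$, the triangle inequality gives

$$
\rho(f,g)+\rho(f,\bar g)\ge\inf_y\|g-\bar g(\cdot+y)\|_{L^2[0,T]}. \tag{5.21}
$$

It suffices to bound the risk below by each of the two terms in (3.7).

We begin with the second term, for which we may assume $\sigma>0$. Let $k$ be the smallest multiple of $4$ exceeding $30\kappa_n$. For a small constant $c_1$, put

$$
q_*=(k^{1-\beta}/\sigma)^{1/(\beta+1)},\qquad q=\max\{1,\lfloor q_*\rfloor\},
$$

$$
a=c_1\min\{\sigma q/k,\ (qk)^{-\beta}\},\qquad b=ka .
$$

Define $g_\pm(x)=1+h_\pm(2\pi qx/T)$. Since $\beta\ge1$, we have $bq^\beta\le a(qk)^\beta\le c_1$. Hence $g_\pm\in\mathcal G(T)$.

The phase $\varphi=2\pi qU/T$ has diffusion coefficient $s=2\pi q\sigma/T\le C$, and $b\le c_1\sigma q$. For small $c_1$, Lemma 4.4 applies with $N\le Cn$. Take $L=\lceil8\log n\rceil$. Then $(3/4)^L\le n^{-2}$, $3^L\le3n^9$ and $k^{-k/2}=n^{-15+o(1)}$. Thus $\|\mathbf P_+-\mathbf P_-\|_1\to0$, uniformly in $\lambda_S,T,\sigma$.

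On the other hand, for $|y|\le\pi$,

$$
\frac1{2\pi}\int_0^{2\pi}|h_+(x)-h_-(x+y)|^2dx=2b^2\sin^2(y/2)+2a^2\cos^2(ky/2).
$$

If $|y|\le\pi/(2k)$, the second summand is at least $a^2$. Otherwise the first is at least $2b^2(y/\pi)^2\ge a^2/2$. By (5.21), every estimator satisfies

$$
\mathbf E_+[\rho(\widehat f,g_+)]+\mathbf E_-[\rho(\widehat f,g_-)]\ge a\sqrt{T/2}\,\big(1-\tfrac12\|\mathbf P_+-\mathbf P_-\|_1\big)\ge ca .
$$

If $q_*<1$, then $a=c_1k^{-\beta}$. If $q_*\ge1$, then $q_*/2\le q\le q_*$, so $a\ge\frac12c_1(\sigma/k^2)^{\beta/(\beta+1)}$. This gives the second term in (3.7).

The first term follows from the usual argument with many hypotheses (Tsybakov, 2009, Chapter 2). Let $r=\lceil n^{1/(2\beta+1)}\rceil$. The Varshamov–Gilbert bound provides at least $2^{r/8}$ vectors $v\in\{0,1\}^r$ with mutual Hamming distances at least $r/8$. For small $c_2$, the functions

$$
g_v(x)=1+c_2r^{-\beta-1/2}\sum_{j=1}^rv_j\cos(\xi_{r+j}x)
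$$

belong to $\mathcal G(T)$. Translation preserves the moduli of Fourier coefficients. For any two of these functions, the right side of (5.21) is therefore at least $cc_2r^{-\beta}$.

Revealing $U$ can only increase the Kullback–Leibler divergence. Since $x\log x-x+1\le(x-1)^2$, the divergence of the law under $g_v$ from the law under $g\equiv1$ is at most

$$
M\int_0^n\mathbf E\big[(g_v(U(t))-1)^2\big]dt\le Mc_2^2\,nr^{-2\beta}\le Mc_2^2\,r .
$$

For small $c_2$, this is less than one tenth of the logarithm of the number of hypotheses. By Fano's inequality, every rule for identifying $v$ then has maximal error probability at least $1/2$. Together with (5.21), this bounds the risk below by $cr^{-\beta}$. $\square$

**Proof of Theorem 3.3.** Again, the constants do not depend on $\sigma_-$. Take $\ell$ and $N$ as in Section 2, so that $N\ell\ge n/2$. Write $\|F\|^2=(N\ell)^{-1}\int_0^{N\ell}F^2$.

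Let $F_0$ be the orthogonal projection of $t\mapsto g(U(t))$ onto the functions that are $T$-periodic within each block. This space contains $\mathcal F$. Condition on $U$, and let $F_*$ be an element of $\mathcal F$ closest to $F_0$. Since $\widetilde F$ minimizes (2.6),

$$
\|\widetilde F-F_0\|^2\le\|F_*-F_0\|^2+\frac2{N\ell}\int_0^{N\ell}\frac{\widetilde F-F_*}{\lambda_S}\,\big(X(dt)-\lambda(t)dt\big). \tag{5.22}
$$

Bernstein's inequality for Poisson integrals (see Reynaud-Bouret, 2003) states that, for a bounded deterministic $f$,

$$
\int f\,(dX-\lambda\,dt)\le\Big(2x\int f^2\lambda\,dt\Big)^{1/2}+\frac x3\|f\|_\infty
$$

with probability at least $1-e^{-x}$. Apply it to all the functions $(F-F_*)/\lambda_S$, $F\in\mathcal F$, which are bounded by $M^2$. With conditional probability at least $1-e^{-x}$, the last term of (5.22) is at most

$$
C\|\widetilde F-F_*\|\sqrt{z}+Cz,\qquad z=(x+\log|\mathcal F|)/n .
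$$

Solve the resulting quadratic inequality and integrate over $x$. Since $\log|\mathcal F|\le Cn\delta_n^2+N\log n$, we obtain

$$
\mathbf E\|\widetilde F-F_0\|^2\le C\Big(\mathbf E\|F_*-F_0\|^2+\delta_n^2+\frac{\log n}\ell\Big). \tag{5.23}
$$

We next compare $F_0$ with translates of $g$. Put $Y(t)=U(t)-t$. Let $t_1,\dots,t_r$, with $r=\ell/T$, be the left endpoints of the periods in one block. On this block $F_0$ is the periodic extension of

$$
x\mapsto\frac1r\sum_{j=1}^rg\big(x+Y(t_j+x)\big),\qquad0\le x<T .
$$

Each $Y(t_j)$ is uniform modulo $T$ and independent of the subsequent increments. Replacing $Y(t_j+x)$ by $Y(t_j)$ therefore causes a mean-squared error of at most $\sigma^2T\sum_k\xi_k^2|g_k|^2\le C\sigma^2$, where we used $\beta\ge1$.

Let $\bar Y$ and $v$ be the empirical mean and variance of $Y(t_1),\dots,Y(t_r)$. The linear term of the Taylor expansion about $\bar Y$ cancels. For $\beta\le2$, this gives

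$$
\Big|\frac1r\sum_je^{i\xi(Y(t_j)-\bar Y)}-1\Big|\le\min\{2,\xi^2v/2\}\le2(\xi^2v)^{\beta/2}.
$$

Also $v\le r^{-1}\sum_j(Y(t_j)-Y(t_1))^2$, so $\mathbf E[v^\beta]\le C(\sigma^2\ell)^\beta$ by Jensen's inequality.

Define $F_1(t)=g(t+\bar Y)$ on each block, using that block's own $\bar Y$. Parseval's identity yields

$$
\mathbf E\|F_0-F_1\|^2\le C\big(\sigma^2+(\sigma^2\ell)^\beta\big). \tag{5.24}
$$

The choice of the net and of the grid of shifts ensures that some element of $\mathcal F$ lies within $C(\delta_n+1/n)$ of $F_1$. Moreover, on every block $\widetilde F$ and $F_1$ are translates of $\widetilde g_n$ and $g$. Hence $\rho(\widetilde g_n,g)\le C\|\widetilde F-F_1\|$. Combining these facts with (5.23) and (5.24) gives

$$
\mathbf E[\rho(\widetilde g_n,g)^2]\le C\Big(\delta_n^2+\frac{\log n}\ell+(\sigma^2\ell)^\beta+\sigma^2\Big).
$$

By the definition of $\ell$, the right side is at most $C\big(\delta_n^2+(\sigma^2\log n)^{\beta/(\beta+1)}\big)$. Taking square roots completes the proof. $\square$

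## References

Bandeira, A.S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, **2**, 25–75. arXiv:1702.08546.

Bigot, J., Gadat, S., Klein, T. and Marteau, C. (2013). Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. *Electron. J. Stat.*, **7**, 881–931.

Birman, M.Š. and Solomjak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.*, **2**, 295–317.

Bontemps, D. and Gadat, S. (2014). Bayesian methods for the shape invariant model. *Electron. J. Stat.*, **8**, 1522–1568.

Dahlhaus, R., Dumont, T., Le Corff, S. and Neddermeyer, J.C. (2017). Statistical inference for oscillation processes. *Statistics*, **51**, 61–83. arXiv:1412.4912.

Garrido, J. and Lu, Y. (2004). On double periodic non-homogeneous Poisson processes. *Bulletin of the Association of Swiss Actuaries*, **2**, 195–212.

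Gross, R. (2020). Brownian motion can feel the shape of a drum. arXiv:2011.14153.

Helmers, R., Mangku, I.W. and Zitikis, R. (2003). Consistent estimation of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.*, **84**, 19–39.

Helmers, R., Mangku, I.W. and Zitikis, R. (2005). Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.*, **92**, 1–23.

Helmers, R., Mangku, I.W. and Zitikis, R. (2007). A non-parametric estimator for the doubly-periodic Poisson intensity function. Report PNA-R0701, CWI, Amsterdam.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

Lu, Y. and Garrido, J. (2005). Doubly periodic non-homogeneous Poisson models for hurricane data. *Statistical Methodology*, **2**, 17–35.

Lu, Y. and Garrido, J. (2006). Regime-switching periodic non-homogeneous Poisson processes. *North American Actuarial Journal*, **10**(4), 235–248.

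Matzinger, H. and Lember, J. (2006). Reconstruction of periodic sceneries seen along a random walk. *Stochastic Process. Appl.*, **116**, 1584–1599.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.

Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields*, **126**, 103–153.

Schützenberger, M.P. (1961). On the definition of a family of automata. *Information and Control*, **4**, 245–270.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.*, **21**, 216–227.
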